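\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{\Large\bf Attainable proportions in multilevel polarization, $q=2^r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Under Ar\i kan's transform with addition modulo $q=2^r$, a channel splits into virtual channels that carry $0,1,\dots,r$ bits. We determine, for every $q$-ary memoryless channel, all the proportions of these levels that can be obtained with invertible matrices over $\ZZ_q$. They form a polytope defined by the numbers $I(X\bmod 2^k;Y)$, where $X$ is uniform. The most spread-out distribution in this polytope is given by the concave majorant of these numbers. It is attained on all channels by Ar\i kan's matrix with its rows sorted by weight. As a consequence of the proof, Reed--Muller codes over $\ZZ_q$ with maximum likelihood decoding achieve the capacity of $q$-PSK in Gaussian noise, with block error probability exponentially small in the minimum distance.
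\end{abstract}

\section{Introduction}
Channel polarization, discovered by Ar\i kan \cite{ari}, turns $N=2^n$ copies of a binary channel into $N$ virtual channels, almost all of which are nearly noiseless or nearly useless. The data is multiplied by a matrix $G_N$ whose rows are those of $H_2^{\otimes n}$, where $H_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, and is decoded one symbol at a time. The same holds for alphabets of prime size \cite{sta}. In these cases the fraction of noiseless channels is dictated by the conservation of mutual information.

For $q=2^r$ and addition modulo $q$, Park and Barg \cite{pb} proved that there are $r+1$ limiting channels. The channel of level $k$ delivers the $k$ least significant bits of its input and nothing else; see also \cite{sp,nt}. Conservation now gives only one relation, $\sum_k k\pi_k=I(W)$, between the proportions $\pi_0,\dots,\pi_r$ of the levels. The proportions have been computed for channels of erasure type \cite{sif}. The \emph{set} of levels that occur is restricted by symmetries of the channel \cite{nas}, and it can be changed by inserting permutations of the alphabet into the kernel \cite{sas,pb2}.

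The conclusion of \cite{pb} suggests that the numbers of symbols of each level can be adjusted in the design of the scheme as long as the total number of bits is kept. In this paper we ask how far this is possible for linear transforms: \emph{given $W$, which proportions can be produced by invertible matrices over $\ZZ_q$?} Let $I_k=I(X\bmod 2^k;Y)$ for a uniform input $X$. We show that $\pi$ can be produced if and only if
$$
\sum_{j}\pi_j\min(j,k)\ge I_k,\qquad k=1,\dots,r,
$$
with equality for $k=r$. Thus the levels can always be moved closer together, while there is an exact limit to moving them apart. For the ordered erasure channel of \cite{pb} this limit is a real restriction. For PSK every distribution with the right mean can be obtained.

The limit is reached by a transform that does not depend on the channel, namely by $G_N$ with its rows sorted by weight. In this order the proportions have a single-letter formula, and the level of a virtual channel can be read from its index. The original order gives different proportions in general.

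The heavy rows of $G_N$ span the Reed--Muller codes over $\ZZ_{2^r}$ of Davis and Jedwab \cite{dj}, and most of our proof concerns these codes. In the binary case, polarization in the order of weights was studied in \cite{ay,assv}, and Reed--Muller codes are known to achieve capacity \cite{kud,rp,as,yap}. We claim no novelty for that case. The nonbinary theorems in \cite{rp2,pkcr,yap} concern doubly transitive codes, such as generalized Reed--Muller codes over fields, and there the threshold is the symmetric capacity. For $r\ge2$ our codes are not invariant under the affine group, and they have up to $r$ different thresholds. The lowest of these is the capacity of free group codes, which Como and Fagnani \cite{cf} obtained by random coding; see also \cite{sp2}. Here it is reached by explicit codes.

Several of our tools come from earlier work. Combining weak estimates from many subspaces is the camellia method of Abbe and Sandon \cite{cam}, which we use together with the concentration inequality of \cite{fin,glss}. Differentiating an extrinsic quantity in a channel parameter goes back to \cite{kud,rp}. Subspaces remain usable over $\ZZ_{2^r}$ because parities have degree at most $r$, a fact familiar from the theory of nonclassical polynomials \cite{tz}. To redistribute the levels we use the staircase arrangement of Hassani and Urbanke \cite{hu} and a $2$-adic analog of Horn's construction of matrices with given eigenvalues and singular values \cite{horn}.

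Section~\ref{sect:main} contains the statements and their proofs, except for one error estimate that is left to the Appendix. Section~\ref{sect:ex} treats ordered channels and PSK.

\section{Level proportions for $q$-ary channels}\label{sect:main}
Let $W$ be a memoryless channel with input alphabet $\ZZ_q$, $q=2^r$, $r\ge1$. The output alphabet may be finite or continuous; in the second case $W(y|x)$ is a density. Inputs are always uniform, and information is measured in bits.

\subsection{Notation}
Write $[x]_k=x\bmod 2^k$, coordinatewise for vectors. For a channel $V$ with input $X$ and output $Y$ put
$$
I_k(V)=I([X]_k;Y),\qquad 0\le k\le r,
$$
so that $I_r(V)=I(V)$ is the symmetric capacity. We abbreviate $I_k=I_k(W)$. The distance from $V$ to level $k$ is measured by
$$
\Delta_k(V)=\big(k-I_k(V)\big)+\big(I(V)-I_k(V)\big).
$$
Both terms are nonnegative, and $|I(V)-k|\le\Delta_k(V)$.

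Let $A$ be an invertible $N\times N$ matrix over $\ZZ_q$. Let $U$ be uniform on $\ZZ_q^N$, and let $Y$ be the output of $W^N$ on input $X=UA$. The \emph{virtual channels} of $A$ are
$$
V_i:\ U_i\to(Y,U_1^{i-1}),\qquad i=1,\dots,N.
$$
A sequence of matrices of growing size \emph{polarizes $W$ with proportions} $\pi=(\pi_0,\dots,\pi_r)$ if for each matrix one can choose levels $l_1,\dots,l_N\in\{0,\dots,r\}$ so that their empirical distribution tends to $\pi$ and
$$
\frac1N\sum_{i=1}^N\Delta_{l_i}(V_i)\to0.
$$
We then call $\pi$ \emph{attainable}. In these terms, \cite[Thm.~2]{pb} says that the matrices $G_N$ polarize every channel with finite output, with some proportions.

Let $\hat I$ be the least concave function on $[0,r]$ with $\hat I(k)\ge I_k$ for $k=0,\dots,r$. It equals $I_k$ at the endpoints and at its corners. Its slopes $s_k=\hat I(k)-\hat I(k-1)$ satisfy $1\ge s_1\ge\dots\ge s_r\ge0$, and
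\begin{equation}\label{eq:slopes}
s_1=\max_{j>0}\frac{I_j}{j},\qquad s_r=\min_{j<r}\frac{I_r-I_j}{r-j}.
\end{equation}
Put $s_0=1$, $s_{r+1}=0$, and
$$
\pi_k^*=s_k-s_{k+1},\qquad k=0,\dots,r.
$$
For a distribution $\pi$ let $M_\pi(t)=\sum_j\pi_j\min(j,t)$. Then $M_{\pi^*}(k)=s_1+\dots+s_k=\hat I(k)$.

For $N=2^n$, the rows of $H_2^{\otimes n}$ are the tables of values of the monomials $\prod_{i\in S}z_i$ on $\{0,1\}^n$. Such a row has weight $2^{n-|S|}$. Let $F_N$ be the matrix of these rows in the order of nondecreasing weight, with ties broken arbitrarily. It is invertible over $\ZZ$, so every function $\{0,1\}^n\to\ZZ_q$ is given by a unique multilinear polynomial. The functions of degree at most $d$ form the Reed--Muller code $\cC(n,d)$ over $\ZZ_q$. It has $q^{N\rho(n,d)}$ words, where
$$
\rho(n,d)=2^{-n}\sum_{j\le d}\binom nj .
$$

\subsection{Attainable proportions}
\begin{theorem}\label{thm:main}{\sl
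A probability distribution $\pi$ on $\{0,\dots,r\}$ is attainable for $W$ if and only if
\begin{equation}\label{eq:region}
M_\pi(k)\ge I_k\quad(1\le k<r),\qquad M_\pi(r)=I(W).
\end{equation}}
\end{theorem}

Since $M_\pi$ is concave, \eqref{eq:region} is equivalent to $M_\pi\ge M_{\pi^*}$ with equality at $r$. In other words, the attainable distributions are exactly those below $\pi^*$ in the convex order. We note two special cases.

First, $I_k\le\min(k,I(W))$, so the distribution with mean $I(W)$ supported on $\lfloor I(W)\rfloor$ and $\lceil I(W)\rceil$ is always attainable. If $I(W)$ is an integer, the channel can be polarized to a single level.

Second, $\min(j,k)\ge jk/r$, with equality for $j=0,r$. Hence all distributions with mean $I(W)$ are attainable if and only if the one supported on $\{0,r\}$ is, and this happens if and only if
\begin{equation}\label{eq:two}
I_k\le kI(W)/r,\qquad k=1,\dots,r.
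\end{equation}

The next theorem exhibits a transform for $\pi^*$.

\begin{theorem}\label{thm:weight}{\sl
The matrices $F_N$ polarize every $W$ with proportions $\pi^*$. More precisely, given $W$, $\eps>0$ and $\alpha<1/2$, there is $c>0$ such that for all large $n$, whenever
\begin{equation}\label{eq:window}
s_{k+1}+\eps\le 1-i/N\le s_k-\eps,
\end{equation}
the $i$th virtual channel of $F_N$ satisfies
$$
k-I_k(V_i)\le2^{-N^\alpha},\quad I(V_i)-I_k(V_i)\le\exp(-2^{c\sqrt n}).
$$}
\end{theorem}

This is derived from the following statement about codes.

\begin{theorem}\label{thm:rm}{\sl
Given $W$ and $\eps>0$, there is $c>0$ such that the following holds for all large $n$ and all $0\le d\le n$. Let $X$ be uniform on $\ZZ_q^N$, let $Y$ be the output of $W^N$, and let $\Sigma$ be the coset $X+\cC(n,d)$.

(a) If $\rho(n,d)\le s_r-\eps$, then $X$ can be recovered from $(\Sigma,Y)$ with error probability at most $2\exp(-c\,2^{n-d})$.

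(b) If $\rho(n,d)\ge s_1+\eps$, then $I(\Sigma;Y)\le\exp(-2^{c\sqrt n})$.}
\end{theorem}

Both thresholds are sharp; see the remark after Lemma~\ref{lemma:ext}. The proofs follow the next subsection.

\subsection{Transmission with prescribed proportions}
Theorem~\ref{thm:weight} gives a code whose design uses only the numbers $I_1,\dots,I_r$. If $i$ satisfies \eqref{eq:window}, put data in $[U_i]_k$. Freeze all other bits to uniform values known to the receiver. The rate tends to $I(W)$ as $n\to\infty$ and then $\eps\to0$. By the union bound, successive cancellation fails with probability $O(2^{-N^\alpha})$ for every $\alpha<1/2$. We do not know an efficient decoder for this order. Low complexity can be regained at the cost of a small error in the proportions.

Fix a matrix $A$ and take $2^n$ blocks encoded by $A$. For each $i$, let the $i$th inputs of these blocks be produced by $G_{2^n}$, and decode the groups $i=1,2,\dots$ in turn. The resulting virtual channels are those obtained by applying $G_{2^n}$ to each virtual channel $V_i$ of $A$. For fixed $A$ and total length $N$, the scheme inherits from \cite{ari,pb} the complexity $O(N\log N)$ and the error probability $O(2^{-N^\alpha})$ at rates below $I(W)$.

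\begin{proposition}{\sl
Let $W$ have finite output, let $\pi$ satisfy \eqref{eq:region}, and let $\eps>0$. For a suitable $A$, this scheme polarizes $W$ with proportions within $\eps$ of $\pi$.}
\end{proposition}
\begin{IEEEproof}
By Theorem~\ref{thm:main} we can choose $A$ and levels $l_i$ whose empirical distribution is close to $\pi$ and for which the average of $\Delta_{l_i}(V_i)$ is small. Let $I_\infty$ be the random limiting level of $V_i$ under $G_{2^n}$. We have $|I_\infty-l|=I_\infty+l-2\min(I_\infty,l)$. So \eqref{eq:region}, applied to $V_i$, gives
$P(I_\infty\ne l_i)\le\EE|I_\infty-l_i|\le\Delta_{l_i}(V_i)$. Now average over $i$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
Here we assume Theorem~\ref{thm:weight}.

\subsubsection{Necessity}
We use the chain rule in the same way as for multiple-access channels \cite{at}. The matrix $A$ is invertible modulo $2^k$, so $[U]_k$ and $[X]_k$ determine each other. Therefore
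\begin{align*}
\sum_iI_k(V_i)&\ge\sum_iI([U_i]_k;Y,[U_1^{i-1}]_k)\\
&=I([X]_k;Y)=NI_k,
\end{align*}
with equality for $k=r$. Also $I_k(V_i)\le\min(k,I(V_i))$ and $|I(V_i)-l_i|\le\Delta_{l_i}(V_i)$. Dividing by $N$ and passing to the limit gives \eqref{eq:region}.

\subsubsection{Redistribution of known bits}
For $\kappa=(k_1,\dots,k_N)\in\{0,\dots,r\}^N$ let $M_\kappa(t)=\sum_i\min(k_i,t)$. Write $\lambda\prec\kappa$ if $M_\lambda(t)\ge M_\kappa(t)$ for $t=0,\dots,r$, with equality for $t=r$.

\begin{lemma}\label{lemma:horn}{\sl
Let $\lambda=(l_1,\dots,l_N)\prec\kappa$. There is an invertible matrix $T$ over $\ZZ_q$ such that for $v=uT$ and every $j$, the residue $[v_j]_{l_j}$ is a function of $v_1^{j-1}$ and $[u_1]_{k_1},\dots,[u_N]_{k_N}$.}
\end{lemma}
\begin{IEEEproof}
We use induction on $N$. Taking $t=\min k_i$ and $t=\max k_i$ shows that $\min k_i\le l_1\le\max k_i$. If $l_1=k_i$ for some $i$, put $v_1=u_i$ and delete these two entries. This includes the case $N=1$.

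Otherwise choose $a=k_i>l_1>k_j=b$ so that no entry of $\kappa$ lies strictly between $b$ and $a$. Put
$$
v_1=u_i+2^{l_1-b}u_j.
$$
Then $[v_1]_{l_1}$ is determined by $[u_i]_a$ and $[u_j]_b$. Further, $v_1$ and $[u_i]_a$ determine $[u_j]_{a+b-l_1}$. Replacing $u_i$ by $v_1$ is an invertible operation. Let $\kappa'$ be obtained from $\kappa$ by deleting $k_i$ and changing $k_j$ to $a+b-l_1$, and let $\lambda'=(l_2,\dots,l_N)$. It remains to show that $\lambda'\prec\kappa'$, for then induction applies to the variables other than $u_i$.

Let $g=M_{\lambda'}-M_{\kappa'}$. For $t\le b$ and for $t\ge a$ we have $g(t)=M_\lambda(t)-M_\kappa(t)\ge0$; in particular $g(r)=0$. The increment $g(t+1)-g(t)$ is the number of entries of $\lambda'$ above $t$ minus the number of entries of $\kappa'$ above $t$. On $b\le t<a$ the first number is nonincreasing and the second varies by at most one. So in this range a negative increment is never followed by a positive one. As $g(b),g(a)\ge0$, the function $g$ cannot be negative between $b$ and $a$.
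\end{IEEEproof}

\subsubsection{Sufficiency}
For any invertible matrix, $\sum_iI(V_i)=NI(W)$, and hence
\begin{multline*}
\sum_i\Delta_{l_i}(V_i)=2\sum_iH([U_i]_{l_i}|Y,U_1^{i-1})\\
+NI(W)-\sum_il_i .
\end{multline*}
Let $\pi$ satisfy \eqref{eq:region}. Its mean is $I(W)$. It therefore suffices to find matrices and levels for which the empirical distribution is close to $\pi$ and the average of these conditional entropies is small.

The pairs of distributions $(\mu,\nu)$ with $M_\nu(k)\ge M_\mu(k)$ for all $k$ and $M_\nu(r)=M_\mu(r)$ form a rational polytope containing $(\pi^*,\pi)$. Choose a rational point of it near $(\pi^*,\pi)$. Represent $\mu$ and $\nu$ as empirical distributions of two integer vectors of equal length. Repeat both as often as fits in length $N=2^n$, and pad both with zeros. This gives $\lambda\prec\kappa$. After a permutation, $\kappa$ differs from the levels of Theorem~\ref{thm:weight} in a small fraction of the positions. Thus for any $\eps>0$ we can arrange that the empirical distribution of $\lambda$ is within $\eps$ of $\pi$ and that, for the matrix $F_N$,
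\begin{equation}\label{eq:small}
\sum_iH([U_i]_{k_i}|Y,U_1^{i-1})\le\eps N.
\end{equation}

Lemma~\ref{lemma:horn} cannot be applied within one block, because the residue of $U_i$ becomes available only when all of $U_1^{i-1}$ is known. So take $L\ge N/\eps$ independent blocks $U^{(1)},\dots,U^{(L)}$, each encoded by $F_N$. Let the diagonal $D_t$ consist of the symbols $U_i^{(t-i)}$ with $1\le t-i\le L$. Replace every diagonal of full length $N$ by $D_tT$ and give its entries the levels $\lambda$. Leave the other $N(N-1)$ symbols unchanged and give them level $0$. Listing the diagonals by increasing $t$ defines an invertible linear transform of size $LN$. The empirical distribution of its levels is within $2\eps$ of $\pi$.

Fix a full diagonal and put $v=D_tT$. Let $R$ be the list of residues $[U_i^{(t-i)}]_{k_i}$, and let $\Pi$ consist of all channel outputs and all earlier diagonals. The predecessors of each symbol of $D_t$ in its own block lie in earlier diagonals. So $H(R|\Pi)\le\eps N$ by \eqref{eq:small}. By Lemma~\ref{lemma:horn},
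\begin{align*}
\sum_jH([v_j]_{l_j}|v_1^{j-1},\Pi)&=\sum_jI([v_j]_{l_j};R\,|\,v_1^{j-1},\Pi)\\
&\le I(v;R\,|\,\Pi)\le\eps N.
\end{align*}
Summing over the diagonals and letting $\eps\to0$ completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:weight}}
Here we assume Theorem~\ref{thm:rm}. Given $k$, split the input as
\begin{equation}\label{eq:split}
X=B+2^kX',
\end{equation}
where $B=[X]_k$ has entries in $\{0,\dots,2^k-1\}$ and $X'$ has entries in $\ZZ_{2^{r-k}}$. In each coordinate this defines two channels,
$$
W^{[k]}:B\to Y,\qquad W_{[k]}:X'\to(Y,B),
$$
with $I_j(W^{[k]})=I_j$ and $I_j(W_{[k]})=I_{k+j}-I_k$.

The coset $\Sigma_d=X+\cC(n,d)$ can be identified with the list of coefficients of $X$ of degree greater than $d$, which is an initial segment of $U=XF_N^{-1}$. Its reduction modulo $2^k$ is the coset of $B$ over $\ZZ_{2^k}$. Define $U'$ and $\Sigma'_d$ from $X'$ in the same way, over $\ZZ_{2^{r-k}}$. Then
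\begin{equation}\label{eq:lift}
U=BF_N^{-1}+2^kU'.
\end{equation}
Thus, given $B$, the symbols $U_j$ and $U_j'$ determine each other, and so do $\Sigma_d$ and $\Sigma_d'$.

Suppose that \eqref{eq:window} holds. Then $s_k>s_{k+1}$, so $\hat I(k)=I_k$. By concavity,
\begin{equation}\label{eq:corner}
\frac{I_k-I_j}{k-j}\ge s_k\ \ (j<k),\quad \frac{I_j-I_k}{j-k}\le s_{k+1}\ \ (j>k).
\end{equation}
Let row $i$ have degree $d$. Then $\rho(n,d-1)\le1-i/N\le\rho(n,d)$, and these two rates differ by at most $1/\sqrt n$. Moreover, $U_1^{i-1}$ determines $\Sigma_d$, and $\Sigma'_{d-1}$ determines $U'_1,\dots,U'_i$.

Let $k>0$. By \eqref{eq:slopes} and \eqref{eq:corner}, Theorem~\ref{thm:rm}(a) applies to $W^{[k]}$ and degree $d$, with $\eps/2$ in place of $\eps$. So $B$, and with it $[U_i]_k$, can be recovered from $(Y,U_1^{i-1})$ with error probability at most $2\exp(-c2^{n-d})$. Since $\rho(n,d)\le1-\eps/2$, we have $d\le n/2+O(\sqrt n)$. Fano's inequality gives the first estimate.

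Let $k<r$. Similarly, Theorem~\ref{thm:rm}(b) applies to $W_{[k]}$ and degree $d-1$. Since $[U_i]_k$ is a function of $B$, \eqref{eq:lift} gives
\begin{align*}
I(V_i)-I_k(V_i)&=r-k-H(U_i\,|\,[U_i]_k,U_1^{i-1},Y)\\
&\le r-k-H(U_i'\,|\,U'_1,\dots,U'_{i-1},Y,B)\\
&\le I(\Sigma'_{d-1};Y,B).
\end{align*}
This is the second estimate. The first estimate is trivial for $k=0$ and the second for $k=r$. Letting $\eps\to0$ yields the proportions $\pi^*$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:rm}}
Coordinates are now indexed by the points of $\{0,1\}^n$, and the pairs $(X_z,Y_z)$ are i.i.d. In part (a) we recover the bits of $X$ starting from the least significant one. In part (b) we show that the bits of $\Sigma$ are hidden, starting from the most significant one.

\subsubsection{Subspaces}
Put $m=\lfloor\eps\sqrt n/(4r+4)\rfloor$. Let $\Phi$ be the set of all $\mathbb F_2$-linear maps $\phi:\{0,1\}^{n-m}\to\{0,1\}^m$. We identify the graph $\Gamma_\phi=\{(z,\phi(z))\}\subset\{0,1\}^n$ with $\{0,1\}^{n-m}$. Put
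$$
\cC^{\uparrow}=\cC(n-m,d+rm),\quad \cC^{\downarrow}=\cC(n-m,d-rm).
$$

\begin{lemma}\label{lemma:sub}{\sl
(i) The restriction to $\Gamma_\phi$ of a word of $\cC(n,d)$ lies in $\cC^\uparrow$.

(ii) A word of $\cC^\downarrow$, placed on $\Gamma_\phi$ and extended by zero, lies in $\cC(n,d)$.

(iii) Every nonzero point belongs to at most $2^{-m}|\Phi|$ of the graphs.

(iv) For large $n$, $|\rho(n-m,d\pm rm)-\rho(n,d)|\le\eps/2$.}
\end{lemma}
\begin{IEEEproof}
Over the integers, the parity of the variables $z_i$, $i\in S$, equals
$$
\frac12\Big(1-\prod_{i\in S}(1-2z_i)\Big)=\sum_{\emptyset\ne S'\subseteq S}(-2)^{|S'|-1}\prod_{i\in S'}z_i.
$$
Modulo $2^r$ it has degree at most $r$. Restriction to $\Gamma_\phi$ substitutes parities for $m$ variables, which proves (i). The indicator of $\Gamma_\phi$ is a product of $m$ factors, each equal to one minus a parity, which proves (ii). For $z\ne0$ and uniform $\phi$ the value $\phi(z)$ is uniform, while $(0,a)$ with $a\ne0$ lies in no graph. This proves (iii). Finally,
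$$
\rho(n-m,d-m)\le\rho(n,d)\le\rho(n-m,d),
$$
and $\rho(n-m,\cdot)$ has increments at most $1/\sqrt{n-m}$. So the difference in (iv) is at most $(r+1)m/\sqrt{n-m}$.
\end{IEEEproof}

\subsubsection{The extrinsic channel}
Consider any channel and any of the codes $\cC(n,d)$, and write $\rho=\rho(n,d)$. Let $O_z=(\Sigma,(Y_{z'})_{z'\ne z})$ and $O=O_0$. The substitutions $z_i\mapsto1-z_i$ preserve the code and act transitively on the cube. So all the channels $X_z\to O_z$ are equivalent. Put $J=I(X_0;O)$.

Let $P_x$ be the law of $O$ given $X_0=x$. The law $P_{x+v}$ is obtained from $P_x$ by translating $\Sigma$ by $v$ in coordinate $0$. Hence the total variation distance $\delta(v)$ between $P_x$ and $P_{x+v}$ does not depend on $x$.

\begin{lemma}\label{lemma:ext}{\sl
We have
\begin{gather}
I(W)-r\rho\le\tfrac1NI(\Sigma;Y)\le J,\label{eq:Jlow}\\
r\rho-I(W)\le\tfrac1NH(X|\Sigma,Y)\le H(X_0|O),\label{eq:Jup}
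\end{gather}
and $\delta(v)\ge J/(3q^2)$ for every odd $v$.}
\end{lemma}
\begin{IEEEproof}
The left inequalities follow from $I(X;Y)=NI(W)$ and $H(X|\Sigma)=Nr\rho$. For the right ones, the chain rule and data processing give
$$
I(\Sigma;Y)\le\sum_zI(Y_z;O_z)\le\sum_zI(X_z;O_z),
$$
and $H(X|\Sigma,Y)\le\sum_zH(X_z|O_z)$.

Let $\bar P$ be the average of the $P_x$. The density $g$ of $P_x$ with respect to $\bar P$ lies in $[0,q]$, so
$$
D(P_x\|\bar P)\le\log_2e\int(g-1)^2d\bar P\le3q\max_u\delta(u).
$$
Thus $J\le3q\max_u\delta(u)$. An odd $v$ generates $\ZZ_q$, so the triangle inequality gives $\delta(u)\le q\delta(v)$ for all $u$, as in \cite[Lemma~5]{pb}.
\end{IEEEproof}

\emph{Remark:} Apply \eqref{eq:Jlow} to the channels $W^{[j]}$ and \eqref{eq:Jup} to the channels $W_{[j]}$. By \eqref{eq:slopes}, $I(\Sigma;Y)\ge\eps N$ if $\rho\le s_1-\eps$, and $H(X|\Sigma,Y)\ge\eps N$ if $\rho\ge s_r+\eps$.

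\subsubsection{Recovering the least significant bit}
\begin{lemma}\label{lemma:low}{\sl
If $\rho(n,d)\le I(W)/r-\eps$, then $[X]_1$ can be recovered from $(\Sigma,Y)$ with error probability tending to $0$ as $n\to\infty$, uniformly in $d$.}
\end{lemma}
\begin{IEEEproof}
In this proof $P_x$ refers to the code $\cC^\uparrow$. By Lemma~\ref{lemma:sub}(iv) and \eqref{eq:Jlow}, that code has $J\ge\eps/2$. Put $\beta=\eps/(6q^2)$. For each pair $x,x'$ of opposite parity, Lemma~\ref{lemma:ext} provides an event $\cE$ with $P_x(\cE)-P_{x'}(\cE)\ge\beta$. We fix these events; there are at most $q^2$ of them.

For $\phi\in\Phi$ let
$$
O^\phi=\big(X|_{\Gamma_\phi}+\cC^\uparrow,\ (Y_z)_{z\in\Gamma_\phi\setminus0}\big).
$$
By Lemma~\ref{lemma:sub}(i) the receiver can compute $O^\phi$. So it can compute the fraction $p_\cE$ of maps $\phi$ with $O^\phi\in\cE$. Condition on $X_0=x$. Then $O^\phi$ has law $P_x$ and depends only on the pairs $(X_z,Y_z)$ with $z\in\Gamma_\phi\setminus0$.

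Finner's inequality \cite{fin} states that if $g_\phi\ge0$ are functions of independent variables, and each variable enters at most $K$ of them, then $\EE\prod g_\phi\le\prod(\EE g_\phi^K)^{1/K}$. Take $K=2^{-m}|\Phi|$ and
$$
g_\phi=\exp\big(t(\mathbf 1\{O^\phi\in\cE\}-P_x(\cE))/K\big).
$$
With Hoeffding's lemma we obtain
$$
\EE\exp\big(t2^m(p_\cE-P_x(\cE))\big)\le\exp(2^mt^2/8).
$$
The choice $t=\pm2\beta$ shows that $|p_\cE-P_x(\cE)|<\beta/2$ except with probability $2\exp(-2^{m-1}\beta^2)$.

The decoder outputs any $\hat x$ such that $|p_\cE-P_{\hat x}(\cE)|<\beta/2$ for all the chosen events. If $x$ passes this test, no symbol of the opposite parity does. The same procedure works in every coordinate. The total error probability is at most $2Nq^2\exp(-2^{m-1}\beta^2)$, which tends to $0$.
\end{IEEEproof}

Now assume $\rho(n,d)\le s_r-\eps$. By \eqref{eq:slopes}, $s_r\le I(W)/r$, so Lemma~\ref{lemma:low} recovers $B=[X]_1$. If $r>1$, use \eqref{eq:split} with $k=1$. The pair $(B,\Sigma)$ determines the coset of $X'$, and by \eqref{eq:slopes} the last slope of $W_{[1]}$ is at least $s_r$. Induction on $r$ and the union bound show that $X$ is recovered with error probability tending to $0$, uniformly in $d$. In the Appendix this is improved to the bound stated in part (a).

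\subsubsection{Hiding the most significant bit}
\begin{lemma}\label{lemma:high}{\sl
If $\rho(n,d)\ge I(W)/r+\eps$ and $n$ is large, then the code $\cC(n,d)$ has $\delta(q/2)\le q\exp(-c'2^m)$, where $c'>0$ depends only on $q$ and $\eps$.}
\end{lemma}
\begin{IEEEproof}
(a) Let $\chi(x)=e^{2\pi\mathrm i jx/q}$ with $j$ odd. For $0\le\tau\le\eps/4$, let $W_\tau$ be the channel that outputs $Y_z$ and, when an independent Bernoulli($\tau$) variable $\omega_z$ equals $1$, also outputs $X_z$. Then $I(W_\tau)\le I(W)+r\tau$. Define $O$ for the channel $W_\tau$ and the code $\cC(n,d)$, and put
$$
f=\EE[\chi(X_0)|O],\quad h=\overline{\chi(X_0)}f,\quad\Psi(\tau)=\EE|h|^2.
$$
By Bayes' formula $h=\sum_w\chi(w_0)\mu(w)/\sum_w\mu(w)$, where $w$ runs over $\cC(n,d)$ and
$$
\mu(w)=\prod_{z\ne0}W(Y_z|X_z+w_z)\,\mathbf 1\{\omega_zw_z=0\}.
$$
So $h$ is a function of the independent variables $\xi_z=(X_z,Y_z,\omega_z)$, $z\ne0$, and this function does not depend on $\tau$.

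Let $h_z^0,h_z^1$ be the values of $h$ with $\omega_z$ set to $0$ and $1$. Multiplied by $\chi(X_0)$, they are conditional expectations of $\chi(X_0)$ with respect to nested $\sigma$-algebras. Therefore
$$
\Psi'(\tau)=\sum_{z\ne0}\big(\EE|h_z^1|^2-\EE|h_z^0|^2\big)=\sum_{z\ne0}\EE|h_z^1-h_z^0|^2 .
$$
The function $h_z^1$ does not depend on $\xi_z$: only words with $w_z=0$ contribute to it, and the factor $W(Y_z|X_z)$ cancels. Let $\Var_z$ denote the variance in $\xi_z$ with the other variables fixed. Then $\EE\Var_zh\le\EE|h-h_z^1|^2\le\EE|h_z^0-h_z^1|^2$, and so
\begin{equation}\label{eq:infl}
\sum_{z\ne0}\EE\Var_zh\le\Psi'(\tau).
\end{equation}

(b) Fix $\phi$. Define $O^\phi$ as in Lemma~\ref{lemma:low}, but for the code $\cC^\downarrow$ and the channel $W_\tau$. Let $f^\phi=\EE[\chi(X_0)|O^\phi]$. By Lemma~\ref{lemma:sub}(iv) and \eqref{eq:Jup}, $H(X_0|O^\phi)\ge r\eps/4$. Let $\tilde X$ be a conditionally independent copy of $X_0$ given $O^\phi$. Fano's inequality bounds $P(\tilde X\ne X_0)$ away from zero. Since $\chi$ is one-to-one,
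\begin{align*}
2(1-\EE|f^\phi|^2)&=\EE|\chi(X_0)-\chi(\tilde X)|^2\\
&\ge(4/q)^2P(\tilde X\ne X_0).
\end{align*}
Thus $\EE|f^\phi|^2\le1-\gamma$ for some $\gamma=\gamma(q,\eps)>0$.

(c) Let $\zeta=(\xi_z)_{z\notin\Gamma_\phi}$; it is independent of $(X_0,O^\phi)$. By Lemma~\ref{lemma:sub}(ii), $\Sigma$ is determined by $\zeta$ and $X|_{\Gamma_\phi}+\cC^\downarrow$. Hence $f$ is a function of $(\zeta,O^\phi)$. By the Cauchy--Schwarz inequality,
$$
|\EE[h|\zeta]|^2=\big|\EE[\overline{f^\phi}f\,|\,\zeta]\big|^2\le(1-\gamma)\,\EE[|h|^2\,|\,\zeta].
$$
Take expectations and apply the Efron--Stein inequality to the variables in $\Gamma_\phi\setminus0$:
$$
\gamma\Psi(\tau)\le\EE\Var(h|\zeta)\le\sum_{z\in\Gamma_\phi\setminus0}\EE\Var_zh .
$$
Now average over $\phi$. Lemma~\ref{lemma:sub}(iii) and \eqref{eq:infl} give $\Psi'\ge2^m\gamma\Psi$ on $[0,\eps/4]$. As $\Psi\le1$,
$$
\Psi(0)\le\exp(-2^m\gamma\eps/4).
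$$

(d) Let $\tau=0$, and write $f_j$ for $f$. By Fourier inversion,
$$
P(X_0=0|O)-P(X_0=q/2\,|O)=\frac2q\sum_{j\text{ odd}}f_j.
$$
The expected absolute value of the left side is $2\delta(q/2)/q$. Hence $\delta(q/2)\le\sum_{j\text{ odd}}\EE|f_j|$, and the lemma holds with $c'=\gamma\eps/8$.
\end{IEEEproof}

Assume $\rho(n,d)\ge s_1+\eps$. By \eqref{eq:slopes}, Lemma~\ref{lemma:high} applies to each of the channels $W^{[k]}$, $1\le k\le r$. Let $\theta_k$ be the total variation distance between the law of $([\Sigma]_k,Y)$ and the product of its marginals, so that $\theta_0=0$.

Translating $\Sigma$ by $q/2$ in one coordinate $z$ changes the law of $(\Sigma,Y)$ by at most $\delta(q/2)$, as is seen by conditioning on $(X_z,Y_z)$. So translation by any vector of $\{0,q/2\}^N$ changes it by at most $N\delta(q/2)$. Translation by a uniformly random vector of this set keeps $([\Sigma]_{r-1},Y)$ and makes the most significant bits of $\Sigma$ uniform and independent of this pair. Therefore
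$$
\theta_r\le\theta_{r-1}+N\delta(q/2).
$$
Repeating the argument for $W^{[r-1]},\dots,W^{[1]}$, we get $\theta_r\le\exp(-2^{c\sqrt n})$ for some $c>0$ and all large $n$. Since $\Sigma$ is uniform on at most $q^N$ values, the continuity bound for entropy gives $I(\Sigma;Y)\le rN\theta_r+h_2(\theta_r)$, where $h_2$ is the binary entropy function. Decreasing $c$ proves part (b).\hfill$\blacksquare$

\section{Ordered Channels and PSK}\label{sect:ex}
The \emph{ordered erasure channel} of \cite{pb} erases the $j$ most significant bits with probability $\eps_j$. Here $I_k=\sum_j\eps_j\min(k,r-j)$ is already concave, and $\pi^*_k=\eps_{r-k}$. No linear transform spreads the levels more than the channel itself does. For the example $(\eps_0,\eps_1,\eps_2)=(0.5,0.4,0.1)$ of \cite{pb}, the attainable proportions are
$$
(\pi_0,\pi_1,\pi_2)=(0.1-t,\ 0.4+2t,\ 0.5-t),\quad0\le t\le0.1.
$$

The \emph{ordered symmetric channel} adds noise $Z$ which, with probability $\eps_j$, is uniform on the elements of order $2^j$. Put $a_k=P([Z]_k=0)=\eps_0+\dots+\eps_{r-k}$. Since $I_k=k-H([Z]_k)$,
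$$
I_k-I_{k-1}=a_{k-1}\big(1-h_2(a_k/a_{k-1})\big),
$$
read as $0$ if $a_{k-1}=0$. These increments need not be monotone, and then some levels are absent from $\pi^*$. For $r=3$ and $\eps_0=\eps_2=1/2$ the increments are $1,0,1/2$. The slopes are $1,1/4,1/4$, and $\pi^*=(0,3/4,0,1/4)$.

Next let $W$ be $q$-PSK in additive white Gaussian noise. Let $C_l$ be the capacity of $2^l$-PSK at the same signal-to-noise ratio, so that $I_r-I_k=C_{r-k}$. Como and Fagnani \cite{cf} proved that the group-code capacity $\min_{1\le l\le r}(r/l)C_l$ equals $C_r$. This is condition \eqref{eq:two}, so $s_1=\dots=s_r=C_r/r$. Thus $F_N$ polarizes this channel to the two extreme levels, and every distribution with mean $C_r$ is attainable. Moreover, all cosets of a code give congruent signal sets. By Theorem~\ref{thm:rm}(a), if $r\rho(n,d)\le C_r-\eps$ and $n$ is large, the code $\cC(n,d)$ itself has block error probability at most $2\exp(-c2^{n-d})$ under maximum likelihood decoding.

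Finally, we show that the order of the rows affects the proportions. Let $q=4$, and let $W$ erase each of the two bits independently with probability $1/2$. Then $I_1=1/2$ and $I_2=1$, so $F_N$ gives $\pi^*=(1/2,0,1/2)$. Consider the channel $W^+:U_2\to(Y_1,Y_2,U_1)$, where $X_1=U_1+U_2$ and $X_2=U_2$. The parity of $U_2$ is known if one of the low bits is received. It is also known if both high bits are received and $U_1$ is odd. Otherwise it is uniform, so $I_1(W^+)=3/4+1/32$. Given the parity, the other bit of $U_2$ is known if a high bit is received and is uniform otherwise, so $I_2(W^+)-I_1(W^+)=3/4$. For $r=2$, \eqref{eq:region} implies $\pi_1\ge2I_1-I_2$, which is $1/32$ for $W^+$. Half of the virtual channels of $G_N$ descend from $W^+$. Hence $G_N$ gives $\pi_1\ge1/64$ for $W$.

\section{Conclusion}
The $r$ numbers $I(X\bmod2^k;Y)$ determine all the ways in which linear transforms over $\ZZ_{2^r}$ can divide the symmetric capacity among the levels. The extreme division is obtained by sorting the rows of Ar\i kan's matrix by weight. We have not computed the proportions for the original order, which lie somewhere in the polytope \eqref{eq:region}. It would also be of interest to know which points of the polytope can be reached by row permutations alone.

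\section*{Appendix}
\emph{The error bound in Theorem~\ref{thm:rm}(a).} We have shown that the error probability tends to $0$ for every channel with $\rho(n,d)\le s_r-\eps$. We now apply this to a slightly worse channel. The idea of converting such a statement into a bound in terms of the minimum distance is due to Tillich and Z\'emor \cite{tize}.

Write $|w|$ for the Hamming weight. Every nonzero $w\in\cC(n,d)$ has a multiple equal to $q/2$ times a nonzero word of the binary Reed--Muller code of degree $d$. So $|w|\ge2^{n-d}$. This bound tends to infinity because $\rho(n,d)\le1-\eps$.

After quantizing the output and decreasing $\eps$, we may assume that there are finitely many outputs, each of positive probability. Put
$$
Q(y|x)=\frac1{q-1}\sum_{x'\ne x}W(y|x'),\quad \tilde W=(1-\eta)W+\eta Q.
$$
Fix $0<\eta<1/2$ so small that the last slope of $\tilde W$ is at least $s_r-\eps/2$. All entries of $\tilde W$ are positive, so the functions
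$$
\ell_v(x,y)=\log\frac{\tilde W(y|x)}{\tilde W(y|x+v)}
$$
are bounded in absolute value by a constant $C$. Below, a subscript on $\EE$ or $P$ names the channel that generates the pairs $(x,y)$.

Let $v\ne0$. The number $\EE_{\tilde W}\ell_v$ is an average of divergences. If it were zero, $\tilde W$ would be invariant under adding $v$ to the input, hence under adding $q/2$, and its last slope would vanish. So $\EE_{\tilde W}\ell_v>0$. Under the channel $(W+(q-1)Q)/q$ the input is independent of the output and $\ell_v$ has mean zero. It follows that
$$
\EE_Q\ell_v=-\frac{\EE_W\ell_v}{q-1},\qquad
\EE_{\tilde W}\ell_v=\Big(1-\frac{\eta q}{q-1}\Big)\EE_W\ell_v .
$$
Thus there is $b>0$ with $\EE_Q\ell_v\le-b$ for all $v\ne0$.

For $\xi=((X_z,Y_z))_z$ put $\Lambda_w(\xi)=\sum_z\ell_{w_z}(X_z,Y_z)$. With $w$ ranging over the nonzero codewords, define
\begin{align*}
\cG&=\{\xi:\Lambda_w(\xi)>0\text{ for all }w\},\\
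\cM&=\{\xi:\Lambda_w(\xi)\ge\eta b|w|/2\text{ for all }w\}.
\end{align*}
On $\cG$, the word $X$ is the unique maximizer of $\tilde W^N(Y|\cdot)$ in $\Sigma$. So it is enough to bound $P_W(\cG^c)$. Allowing for ties, $P_{\tilde W}(\cG^c)$ is at most twice the optimal error probability on $\tilde W$. Hence $P_{\tilde W}(\cG^c)\le1/4$ for large $n$.

Draw $\xi$ according to $W$. Obtain $\tilde\xi$ by replacing each pair independently, with probability $\eta$, by a fresh pair drawn according to $Q$. Then $\tilde\xi$ is distributed according to $\tilde W$. Suppose that $\xi\notin\cM$, and fix a word $w$ that violates the condition. Given $\xi$, the sum $\Lambda_w(\tilde\xi)$ has mean at most $-\eta b|w|/2$ and variance at most $C^2|w|$. By Chebyshev's inequality, $\tilde\xi\notin\cG$ with probability at least $1/2$ when $n$ is large. Therefore
$$
P_W(\cM^c)\le2P_{\tilde W}(\cG^c)\le1/2.
$$

Talagrand's inequality \cite{tal} states that, for a product measure, $P(\cM)P(d_T(\xi,\cM)\ge t)\le e^{-t^2/4}$. Here
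$$
d_T(\xi,\cM)=\sup_{a\ge0,\ \|a\|_2=1}\ \min_{\xi'\in\cM}\ \sum_za_z\mathbf 1\{\xi_z\ne\xi_z'\}.
$$
If $\xi\notin\cG$, then $\Lambda_w(\xi)\le0$ for some nonzero codeword $w$. Every $\xi'\in\cM$ then differs from $\xi$ in at least $\eta b|w|/(4C)$ positions of the support of $w$. Taking $a_z=|w|^{-1/2}$ on this support gives $d_T(\xi,\cM)\ge\eta b\sqrt{|w|}/(4C)$. We conclude that
$$
P_W(\cG^c)\le2\exp\Big(-\Big(\frac{\eta b}{8C}\Big)^22^{n-d}\Big),
$$
as required.\hfill$\blacksquare$

\end{document}
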